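# A short proof of the complete description for the spanning tree problem with one linearised quadratic term

Claude

*Autonomous unpublished manuscript*

**Keywords:** Polyhedral combinatorics, Complete description, Spanning trees and forests, Exchange argument

**Abstract.** Extend the incidence vector of each spanning tree of a complete graph by the product of two fixed edge variables. Buchheim and Klein conjectured a linear description of the convex hull of these vectors. It was proved via linear programming duality by Fischer and Fischer and, independently, by Buchheim and Klein. We give a short, self-contained proof based on exchanges of single edges. It needs no dual solutions and does not assume Edmonds' description of the spanning tree polytope. It covers forests and spanning trees of every simple graph, whether or not the two edges are adjacent.

## 1. Introduction and models

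Let $G=(V,E)$ be a finite, undirected, simple graph with two distinguished edges $e_1\neq e_2$. We identify forests and spanning trees with their edge sets and write $E(S)$ for the set of edges with both ends in $S\subseteq V$. By a theorem of Edmonds [5], the convex hull of the incidence vectors $\chi^F$ of the forests $F$ is given by

$$x(e)\ge 0,\qquad e\in E, \tag{1}$$

$$x(E(S))\le |S|-1,\qquad \emptyset\ne S\subseteq V. \tag{2}$$

The spanning tree polytope is the face on which

$$x(E)=|V|-1. \tag{3}$$

Minimising a quadratic function over the spanning trees is $\mathcal{NP}$-hard [1]. As a source of cutting planes for this problem, Buchheim and Klein [3,4] proposed keeping a single product $x(e_1)\cdot x(e_2)$ and representing it by a variable $y$. For $F\subseteq E$ put $y(F):=1$ if $e_1,e_2\in F$, and $y(F):=0$ otherwise. The resulting polytopes are

$$P_{\rm for}:=\operatorname{conv}\{(\chi^F,y(F)) : F\text{ is a forest of }G\},$$

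$$P_{\rm tree}:=\operatorname{conv}\{(\chi^F,y(F)) : F\text{ is a spanning tree of }G\}.$$

Let $\mathcal S$ consist of the pairs $(S,S')$ of disjoint node sets such that each of $e_1,e_2$ has one end in $S$ and the other in $S'$. The constraints involving $y$ are

$$x(E(S)\cup E(S'))+y\le |S|+|S'|-2,\qquad (S,S')\in\mathcal S, \tag{4}$$

$$y\le x(e_i),\qquad i\in\{1,2\}, \tag{5}$$

$$x(e_1)+x(e_2)-y\le 1, \tag{6}$$

$$y\ge 0. \tag{7}$$

Fischer and Fischer [6] proved that (1)–(7) describe $P_{\rm tree}$ for complete graphs, which settled a conjecture from [3]. Buchheim and Klein [4] obtained the result independently and also treated forests. Both proofs rest on linear programming duality. The one in [6] builds on the dual solution of the greedy algorithm and has to supply multipliers for the additional constraints. Fischer, Fischer and McCormick later extended the result to matroids with nested monomials [8] and with all monomials on a given subset of the variables [7]. Walter [10] proved an analogue for bipartite matchings without duality, by modifying convex combinations of matchings in auxiliary graphs.

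The contribution of this note is a shorter proof. We take the coefficients $w$ of $x$ in an arbitrary facet-defining inequality of $P_{\rm for}$ and read off a constraint that is tight on the whole facet. The key observation is that the sets in (4) can be named directly: $S$ and $S'$ are two components of the graph of all edges heavier than $\max\{w(e_1),w(e_2)\}$. So a single threshold suffices. No dual solution or convex combination is constructed, and no result of [4–8] is assumed.

The tools are classical. Proving completeness by finding a tight constraint for each facet is the method Lovász [9] used for the matching polytope. To our recollection, the matroid papers [7,8] also analyse facet-defining inequalities, in their more general setting, and we claim no novelty for this strategy. Lemma 3 adapts the usual optimality condition for maximum weight forests, and Case 2 of the main proof uses the symmetric exchange property [2], which we prove in the form needed.

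## 2. Notation and a standard criterion

We abbreviate $F\cup\{e\}$ and $F\setminus\{e\}$ by $F+e$ and $F-e$. The *components* of $A\subseteq E$ are the node sets of the connected components of $(V,A)$, including isolated nodes. An edge *leaves* $S\subseteq V$ if exactly one of its ends lies in $S$. Given $w\in\mathbb R^E$ and $\bar w\in\mathbb R$, the *value* of $F\subseteq E$ is

$$q(F):=\sum_{e\in F}w(e)+\bar w\,y(F).$$

A forest is *optimal* if it has maximum value among all forests.

The following criterion is all that we need from polyhedral theory.

**Lemma 1.** *Let $P\subseteq\mathbb R^d$ be a full-dimensional polytope, and consider a system of linear inequalities valid for $P$. Suppose that for each facet of $P$ some inequality of the system with non-zero coefficient vector is tight at all vertices of that facet. Then the system describes $P$.*

**Proof.** A facet spans a hyperplane, and only one of the two closed half-spaces bounded by it contains $P$. By assumption this half-space occurs in the system. Since $P$ is the intersection of these half-spaces over all facets, the claim follows. □

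## 3. Complete description

We work with $P_{\rm for}$ and pass to its face $P_{\rm tree}$ at the end. First we check that Lemma 1 is applicable.

**Lemma 2.** *The polytope $P_{\rm for}$ is full-dimensional and satisfies (1), (2) and (4)–(7).*

**Proof.** The forests $\emptyset$, $\{e\}$ for $e\in E$, and $\{e_1,e_2\}$ give $|E|+2$ affinely independent points. Validity is clear except for (4). For a forest $F$ with $y(F)=0$, add (2) for $S$ and for $S'$. If $y(F)=1$, then $F$ has at most $|S|+|S'|-1$ edges in $E(S\cup S')$. Two of them are $e_1$ and $e_2$, so at most $|S|+|S'|-3$ lie in $E(S)\cup E(S')$. □

The next lemma says that, for $\bar w\ge0$, an optimal forest connects whatever the heavy edges connect.

**Lemma 3.** *Let $\bar w\ge0$, $\lambda\ge0$ and $H:=\{e\in E: w(e)>\lambda\}$. Let $F$ be an optimal forest and put*

$$K:=\begin{cases}H\cup\{e_1,e_2\}, & \bar w\,y(F)>0,\\ H, & \text{otherwise.}\end{cases}$$

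*Then $F\cap K$ contains a spanning tree of each component of $K$.*

**Proof.** If not, some $g\in K\setminus F$ joins two different components of $F\cap K$. As $K\setminus H\subseteq F$, we have $g\in H$. If $F+g$ is a forest, let $F':=F+g$. Otherwise the cycle in $F+g$ contains an edge $f\notin K$ by the choice of $g$, and we let $F':=F+g-f$.

Passing from $F$ to the forest $F'$ increases the linear part of $q$, because $w(g)>\lambda\ge0$ and, in the second case, $w(f)\le\lambda$. The term $\bar w\,y$ does not decrease: if it is positive for $F$, then $e_1,e_2\in K$, so neither edge is removed. This contradicts the optimality of $F$. □

**Theorem 4.** *Let $G$ be a simple graph and let $e_1\ne e_2$ be edges of $G$. Then $P_{\rm for}$ is described by (1), (2) and (4)–(7), and $P_{\rm tree}$ is described by (1)–(7).*

**Proof.** The polytope $P_{\rm tree}$ is the face of $P_{\rm for}$ defined by (3), so it suffices to prove the first statement. Let $w^{\top}x+\bar w\,y\le\beta$ define a facet of $P_{\rm for}$. Then $(w,\bar w)\ne0$, and the vertices of the facet correspond to the optimal forests. By Lemmas 1 and 2 we only need one inequality among (1), (2), (4)–(7) that has a non-zero coefficient vector and is tight for all optimal forests.

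*Case 1: $\bar w=0$.* If $w(e)<0$ for some edge $e$, then no optimal forest contains $e$, and we take (1) for $e$. Otherwise $H:=\{e: w(e)>0\}$ is non-empty. Let $S$ be a component of $H$ with $|S|\geq 2$. By Lemma 3 with $\lambda=0$, every optimal forest contains a spanning tree of $S$, and we take (2) for $S$.

*Case 2: $\bar w<0$.* Suppose that we can take neither (7) nor (6). Then some optimal forest $A$ contains both $e_1$ and $e_2$, and some optimal forest $B$ contains neither. We move $e_1$ from $A$ to $B$.

If $B+e_1$ is a forest, let $A':=A-e_1$ and $B':=B+e_1$. Otherwise $B$ contains a path between the ends of $e_1$. These ends lie in different components of $A-e_1$, so some edge $f$ of the path joins two different components of $A-e_1$. Then let $A':=A-e_1+f$ and $B':=B+e_1-f$.

Either way $A'$ and $B'$ are forests with $\chi^{A'}+\chi^{B'}=\chi^A+\chi^B$. Since $e_1\notin A'$ and $e_2\notin B'$, we have $y(A')=y(B')=0$. Hence

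$$q(A')+q(B')=q(A)+q(B)-\bar w>2\beta,$$

a contradiction.

*Case 3: $\bar w>0$.* We may assume that neither inequality (5) can be taken. Then there are optimal forests $F_1,F_2$ with $F_i\cap\{e_1,e_2\}=\{e_i\}$. By symmetry let $w(e_1)\le w(e_2)$, and put

$$\lambda:=w(e_2),\qquad H:=\{e\in E: w(e)>\lambda\}.$$

Thus $e_1,e_2\notin H$, and $\lambda\ge0$ because $q(F_2-e_2)\le q(F_2)$. By Lemma 3, $F_2\cap H$ contains a spanning tree of each component of $H$. Since $F_2$ is a forest, $e_2$ must join two different components $S,S'$ of $H$.

We show that $(S,S')\in\mathcal S$. The set $F_1+e_2$ has value $\beta+\lambda+\bar w>\beta$, so it is not a forest. Let $C$ be its unique cycle, which passes through $e_2$. For each $f\in C\setminus\{e_1,e_2\}$ the set $F_1+e_2-f$ is a forest, and therefore

$$\beta\ \ge\ q(F_1+e_2-f)=\beta+\lambda+\bar w-w(f).$$

This gives $w(f)>\lambda$, so $C\subseteq H\cup\{e_1,e_2\}$. As $e_2$ leaves $S$, a second edge of $C$ leaves $S$. No edge of $H$ does, so this edge is $e_1$. For the same reason $e_1$ leaves $S'$. Hence $(S,S')\in\mathcal S$.

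It remains to see that (4) for this pair is tight for every optimal forest $F$. If $y(F)=0$, then by Lemma 3 the forest $F$ contains spanning trees of $S$ and of $S'$, which together have $|S|+|S'|-2$ edges. If $y(F)=1$, then $S\cup S'$ is a component of $K=H\cup\{e_1,e_2\}$, and by Lemma 3 the set $F\cap K$ contains a spanning tree of $S\cup S'$. At least $|S|+|S'|-3$ edges of this tree belong to $H$, and hence to $E(S)\cup E(S')$. In both cases the left-hand side of (4) is at least $|S|+|S'|-2$, and equality holds by Lemma 2. □

For complete graphs, (1)–(7) is the system (QP) of [6], apart from (2) for $S=V$, which is implied by (3). Thus Theorem 4 contains the main result of [6], for adjacent as well as for disjoint edges. As observed there, the smaller system that Buchheim and Klein conjectured for adjacent edges is an immediate consequence.

**Corollary 5.** *If $e_1=u_1v$ and $e_2=u_2v$, then Theorem 4 remains true with (4) replaced by*

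$$x(E(S))+y\le|S|-1,\qquad \{u_1,u_2\}\subseteq S\subseteq V\setminus\{v\}. \tag{8}$$

**Proof.** Inequality (8) is (4) for the pair $(S,\{v\})$. Conversely, after interchanging its two sets if necessary, each $(S,S')\in\mathcal S$ has $u_1,u_2\in S$ and $v\in S'$. Its inequality (4) is then the sum of (8) for $S$ and (2) for $S'$. □
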